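# INEXPENSIVE ORTHOGONALLY INVARIANT INEXACT NEWTON STEPS ARE KRYLOV STEPS ALMOST EVERYWHERE

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inexact Newton step $d$ approximately solves $Hd+g=0$, where $H$ may be preconditioned by an earlier factorization. For symmetric $H$ of order $n$, we consider any deterministic algorithm in exact real arithmetic that computes $d$ with $T$ multiplications, reciprocals and square roots. Linear operations and comparisons are free. We assume that the output is invariant under orthogonal changes of variables, but impose no such condition on intermediate quantities. We prove that, for almost every input, $d$ lies in the Krylov space of dimension $O(1+T/n^{\omega-1})$, where $\omega$ is the exponent of matrix multiplication. Lower bounds for Krylov methods thereby become lower bounds on arithmetic for all invariant algorithms. For example, such an algorithm needs $\Omega(n^\omega)$ operations to halve the residual of positive definite systems with condition number at most $n^2$. We also consider nonlinear methods that store one factorization, take invariant steps, and at least halve the residual at each iteration. If a factorization is charged $n^\omega$ operations and a solve $n^2$, they need $\Omega(n^\omega/\log n)$ operations per doubling of the number of correct digits in the worst case. Within this class, the logarithmic saving from known reuse schemes cannot be improved in order.

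## 1. Introduction

We study how much arithmetic can be saved by reusing a factorization when Newton's method is applied to

$$F(z)=0,\qquad F:\mathbb R^n\to\mathbb R^n. \tag{1.1}$$

As our aim is lower bounds, we may take $F$ to be a gradient, with $F'$ positive definite and Lipschitz continuous. Suppose that a factorization $F'(z_0)=LL^T$ is available. At a later iterate $z_k$, let

$$H=L^{-1}F'(z_k)L^{-T},\qquad g=L^{-1}F(z_k),\qquad z_{k+1}=z_k+L^{-T}d. \tag{1.2}$$

The Newton step has $Hd+g=0$. An inexact Newton step, in the sense of Dembo, Eisenstat and Steihaug [8], has

$$\|Hd+g\|\le\eta\|g\| \tag{1.3}$$

for a forcing term $\eta<1$.

The choice $d=-g$ gives the simplified Newton cycles of Traub [17] and Shamanskii [14]. Forsgren [11] shows that the steps

$$d=-\sum_{i=0}^{2^k-1}(I-H)^ig,\qquad k=0,\dots,p-1, \tag{1.4}$$

retain the order $2^p$ of $p$ Newton steps. Deng and Wang [9] use conjugate gradients for the same purpose. If $w_F$ and $w_S$ denote the work of a factorization and of a solve, the cycle (1.4) costs $w_F+(2^p-1)w_S$. For dense matrices, the best $p$ therefore saves a factor of order $\log n$. All these steps belong to a Krylov space

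$$\mathcal K_m(H,g)=\operatorname{span}\{g,Hg,\dots,H^{m-1}g\},$$

and the saving is limited because the dimension needed grows exponentially with $p$. Our question is whether some other way of computing the step could save substantially more.

Two lines of work bear on this question. The first assumes that $H$ is accessed only through matrix-vector products. Krylov methods are then optimal, see Nemirovsky and Yudin [13], and for randomized algorithms Dereziński, Epperly and Meyer [10] and Shamir [15]. These results count products, and do not apply to algorithms that work with the entries of $H$.

The second line shows that exact problems of linear algebra are as hard as matrix multiplication, see Baur and Strassen [4] and Bürgisser, Karpinski and Lickteig [7]. Building on Andrews and Forbes [2], Andrews [1] proves such a bound for every nonzero multiple of the determinant. This applies to the denominator of an exact Newton step. An inexact step such as (1.4), however, need not have a denominator. For approximate solutions, Bafna and Vyas [3] give lower bounds that are conditional on conjectures about finding the rank.

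We connect the two lines in the following model.

**Definition 1.1. (Algorithm)** An *algorithm* is a finite tree whose input is a real symmetric $n\times n$ matrix $H$ and a vector $g\in\mathbb R^n$. Each inner node computes $\ell\ell'$, $1/\ell$ or $\sqrt\ell$, or branches on the sign of $\ell$. Here $\ell$ and $\ell'$ are affine combinations, with arbitrary real constants, of the inputs and the values computed earlier. Each leaf outputs a vector $d(H,g)$ of $n$ such combinations. The *cost* $T$ is the largest number of computing nodes on a path.

Since linear operations are free, so are solves with a fixed earlier factorization and the transformation (1.2).

**Assumption 1.1.** The algorithm is well defined on an open set $\mathcal U$ of inputs and is *invariant* there. That is,

$$d(QHQ^T,Qg)=Q\,d(H,g)$$

for every orthogonal $Q$ such that both inputs belong to $\mathcal U$.

Assumption 1.1 holds for any rule that forms the step from $F'(z_0)$, $F'(z_k)$ and $F(z_k)$ and, like Newton's method, commutes with linear changes of variables. It concerns the output only. Gaussian elimination with any pivoting satisfies it, as do (1.4), conjugate gradients and the Newton–Schulz iteration. Gauss–Seidel sweeps and incomplete factorizations in general do not.

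Let $\omega$ be the exponent of matrix multiplication, so that $2\le\omega\le3$ and a factorization takes $n^{\omega+o(1)}$ operations. We show in Theorem 3.1 that, under Assumption 1.1,

$$d(H,g)\in\mathcal K_{m(T)}(H,g),\qquad m(T)=26+\lfloor C_0T/n^{\omega-1}\rfloor, \tag{1.5}$$

for almost every input, where $C_0=36864$. No accuracy is assumed of $d$. Corollary 3.1 deduces the least cost, for invariant algorithms, that a given forcing term requires on matrices of bounded condition number. Theorem 4.1 then shows that the factor $\log n$ cannot be improved by methods that store one factorization, take invariant steps and halve the residual at each iteration.

Matrix multiplication enters through one known result, see Bini [5] and [6, Chapters 15 and 20]. A complex trilinear form has *border rank* at most $\rho$ if it lies in the Zariski closure of the set of sums of $\rho$ products of three linear forms, one in each argument.

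**Theorem 1.1. (Bini)** *For $t\times t$ matrices, the form $\operatorname{tr}(X_1X_2X_3)$ has border rank at least $t^\omega$.*

For $1\le j\le t$, this form is a sum of $\lceil t/j\rceil\le 2t/j$ matrix multiplication forms with dimensions at most $(j,t,t)$. Hence,

$$\text{the form with dimensions }(j,t,t)\text{ has border rank at least }\tfrac12\,j\,t^{\omega-1}. \tag{1.6}$$

Norms are Euclidean. For complex vectors, transposes and orthogonal complements refer to the bilinear form $x^Ty$, without conjugation.

## 2. An algebraic description of a computed step

In this section we show that the gradients associated with an inexpensive algorithm may be taken to have a block of low rank. The use of Taylor expansions goes back to Strassen [16]. Lemma 2.2 follows the proof of the Borel fixed point theorem, and plays the role of the degeneration to products of minors in [1, 2].

Regard the entries of $w=(H,g)$, with $H$ symmetric, as indeterminates, and let $\mathbb A$ be an algebraic closure of $\mathbb C(w)$. The partial derivatives extend uniquely to $\mathbb A$. Any finite set of elements of $\mathbb A$ may be identified with holomorphic functions on some ball, with algebraic relations and derivatives preserved.

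For $Q$ orthogonal and $\Omega$ skew-symmetric, both possibly complex, let

$$Q\cdot w=(QHQ^T,Qg),\qquad \Omega\cdot w=(\Omega H-H\Omega,\Omega g).$$

Let $\partial_\Omega$ denote differentiation along the vector field $\Omega\cdot w$. We call $d\in\mathbb A^n$ *invariant* if

$$\partial_\Omega d=\Omega d\quad\text{for all skew-symmetric }\Omega\in\mathbb C^{n\times n}. \tag{2.1}$$

The vectors $g,\dots,H^{n-1}g$ form a basis of $\mathbb A^n$. The *grade* of $d$ is the least $m$ such that $d$ lies in the span of the first $m$ of them.

**Definition 2.1. (Tower)** A *tower* for $d\in\mathbb A^n$ is a sequence $h_1,\dots,h_l$ of nonzero elements of $\mathbb A$ such that the rings

$$\mathcal R_0=\mathbb C[w],\qquad \mathcal R_j=\mathcal R_{j-1}[h_j,1/h_j]$$

satisfy $h_j^2\in\mathcal R_{j-1}$ for all $j$, and $d\in\mathcal R_l^n$. With further indeterminates $y$ and $\lambda$, let

$$\Psi(w,y)=y^Td(w)+\sum_{j=1}^l\lambda_j\log h_j(w). \tag{2.2}$$

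The tower has *weight* at most $\rho$ if the third derivative of $\Psi$ with respect to $(w,y)$, viewed as a cubic form, identically satisfies every polynomial equation that holds for all sums of $\rho$ cubes of linear forms.

Only derivatives of the logarithms are used. The set of equations in the definition is preserved by linear substitutions in the cubic form.

**Lemma 2.1.** *Let an algorithm of cost $T$ satisfy Assumption 1.1. Then almost every point of $\mathcal U$ has a neighborhood on which the output is an analytic function that represents an invariant $d\in\mathbb A^n$ with a tower of weight at most $4T$.*

**Proof.** The inputs that follow a given path form a semialgebraic set, as do those at which a given radicand vanishes. The boundaries of these finitely many sets have measure zero. Every other point of $\mathcal U$ lies in a ball on which one path is followed and each radicand is either positive or identically zero. Square roots of the latter kind may be deleted. All computed values are then analytic and algebraic on the ball.

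Differentiating Assumption 1.1 gives (2.1) for real $\Omega$, and hence for complex $\Omega$ by linearity. A tower is obtained by listing $\ell$ for each node $1/\ell$, and $\sqrt\ell$ for each node $\sqrt\ell$.

Expand all values in Taylor series at any point of the ball. If the $i$th computing node is $\ell\ell'$, let $a_i$ and $b_i$ be the linear parts of $\ell$ and $\ell'$. If it is $1/\ell$ or $\sqrt\ell$, let $a_i=b_i$ be the linear part of $\ell$. Let $\mathcal I$ be the ideal generated by the products $a_ib_i$.

By induction along the path, each computed value is congruent modulo $\mathcal I$ to its Taylor polynomial of degree one. The same then holds for each $\log h_j$. As $\mathcal I$ is homogeneous, the quadratic and cubic parts of these functions lie in $\mathcal I$. Thus the cubic part of $\Psi$ has the form $\sum_i a_ib_ic_i$, with at most $T$ terms and with linear forms $c_i$. A product of three linear forms is a sum of four cubes, which gives the weight. ∎

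The tower need not share the symmetry of $d$. The next lemma imposes part of that symmetry without increasing the weight. Let $s=\lfloor n/3\rfloor$, and define the $n\times s$ matrices

$$U=\begin{pmatrix}I_s& \mathrm iI_s&0&0\end{pmatrix}^T,\qquad V=\begin{pmatrix}0&0&I_s&0\end{pmatrix}^T.$$

Then $U^TU=0$, $U^TV=0$ and $V^TV=I_s$. Let $\mathfrak n$ be the space of skew-symmetric matrices

$$\Omega=UXV^T-VX^TU^T+UZU^T,\qquad X,Z\in\mathbb C^{s\times s},\quad Z^T=-Z. \tag{2.3}$$

Two such matrices have the product $\Omega\Omega'=-UXX'^TU^T$, and any product of three vanishes.

**Lemma 2.2.** *Let $d$ be invariant, with a tower of weight at most $\rho$. Then there is an invariant vector of the same grade that has a tower $h_1,\dots,h_l$ of weight at most $\rho$ with*

$$\partial_\Omega h_j=0\quad\text{for all }\Omega\in\mathfrak n\text{ and all }j. \tag{2.4}$$

**Proof.** Choose a basis of $\mathfrak n$ that begins with a basis of the subspace $X=0$. This subspace commutes with $\mathfrak n$ and contains all commutators. Hence, the span $\mathfrak a$ of any initial part of the basis satisfies $[\mathfrak n,\mathfrak a]\subseteq\mathfrak a$. Assume that (2.4) holds on $\mathfrak a$, and let $\Omega$ be the next basis element. It suffices to obtain (2.4) for both $\mathfrak a$ and $\Omega$.

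Let $Q=\exp(u\Omega)$, which is orthogonal and polynomial in a new indeterminate $u$. The field of Puiseux series in $1/u$ with coefficients in $\mathbb A$ is algebraically closed. Therefore, the substitution $w\mapsto Q\cdot w$ extends to an embedding $\sigma$ of $\mathbb A$ into this field. The chain rule holds for $\sigma$, since derivations extend uniquely to algebraic extensions. It gives

$$\frac{\partial}{\partial u}\sigma(h)=\sigma(\partial_\Omega h),\qquad \partial_{\Omega'}\sigma(h)=\sigma(\partial_{Q\Omega'Q^{-1}}h) \tag{2.5}$$

for $h\in\mathbb A$ and skew-symmetric $\Omega'$. The last expression is expanded linearly in the powers of $u$.

Let $\hat h_j$ be the leading coefficient of $\sigma(h_j)$, and let $\hat{\mathcal R}_j$ be the rings generated by these elements as in Definition 2.1. We claim that every series in $\sigma(\mathcal R_j)$ has all its coefficients in $\hat{\mathcal R}_j$. This is clear for $j=0$. If it holds for $j-1$, then $\hat h_j^2\in\hat{\mathcal R}_{j-1}$, and

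$$\sigma(h_j)=u^{a_j}\hat h_j(1+\varepsilon_j)^{1/2}, \tag{2.6}$$

where $a_j$ is rational and $\varepsilon_j$ has only negative powers of $u$, with coefficients in $\hat{\mathcal R}_j$. The binomial series now gives the claim for $j$.

Let $\hat d=Q^{-1}\sigma(d)$. By (2.1) and (2.5), $\partial\hat d/\partial u=0$ and $\partial_{\Omega'}\hat d=\Omega'\hat d$ for all $\Omega'$. Thus $\hat d$ is an invariant element of $\mathbb A^n$, and by the claim the $\hat h_j$ form a tower for it. Its grade equals that of $d$, because

$$\sigma\,[\,g,\dots,H^{m-1}g,\ d\,]=Q\,[\,g,\dots,H^{m-1}g,\ \hat d\,].$$

By (2.5), $\partial_\Omega\sigma(h_j)=\partial\sigma(h_j)/\partial u$. Comparing coefficients of $u^{a_j}$ gives $\partial_\Omega\hat h_j=0$. For $\Omega'\in\mathfrak a$, the polynomial $Q\Omega'Q^{-1}$ has coefficients in $\mathfrak a$, so (2.5) gives $\partial_{\Omega'}\hat h_j=0$.

It remains to bound the weight. Consider

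$$\Psi(Q\cdot w,Qy)=y^T\hat d+\sum_j\lambda_j\log\sigma(h_j).$$

Its third derivative satisfies the equations of Definition 2.1, as the change of variables is linear in $(w,y)$. By (2.6), this derivative equals that of $y^T\hat d+\sum_j\lambda_j\log\hat h_j$ up to negative powers of $u$. Taking constant terms in the equations completes the proof. ∎

Let $G$ be the symmetric gradient of $\Psi$ with respect to $H$, so that the derivative of $\Psi$ in a symmetric direction $\Delta$ is $\operatorname{tr}(G\Delta)$. Let

$$\bar G=U^TGU,\qquad \bar H=U^THU,\qquad r=4\lfloor512\,T/n^{\omega-1}\rfloor.$$

The case of interest is

$$6r+9\le s. \tag{2.7}$$

**Lemma 2.3.** *Assume (2.7). Let $d$ be invariant, with a tower of weight at most $4T$ that satisfies (2.4), and let $d$ and all $h_j^{\pm1}$ be holomorphic on a ball $\mathcal B$. Then, at every $(w,y,\lambda)$ with $w\in\mathcal B$ and $\bar H$ nonsingular, there is an $\alpha\in\mathbb C$ such that*

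$$\operatorname{rank}(\bar G-\alpha\bar H)\le r.$$

**Proof.** Let $x=(w,y)$. For $\Omega\in\mathfrak n$, let $N$ be the linear map $Nx=(\Omega\cdot w,\Omega y)$. By (2.1) and (2.4), $\Psi'(x)[Nx]=0$ identically. Differentiating once and twice in a direction $v$ gives

$$\Psi''[Nx,v]=-\Psi'[Nv],\qquad \Psi'''[Nx,v,v]=-2\Psi''[Nv,v].$$

Hence $\Psi'''[Nx,Nx,Nx]=2\Psi'[N^3x]$. Since $\Omega^3=0$, the only nonzero component of $N^3x$ is the matrix $3(\Omega H\Omega^2-\Omega^2H\Omega)$. With (2.3), we obtain

$$\Psi'''[Nx,Nx,Nx]=12\operatorname{tr}(G\Omega H\Omega^2)=-12\operatorname{tr}(X^T\bar GZ\bar HX)+(\text{a cubic form in }X). \tag{2.8}$$

For fixed $x$, the vector $Nx$ is linear in $(X,Z)$. Thus (2.8) lies in the closure of the set of sums of $4T$ cubes.

Let $j=r/4+1$, so that $j\le s/4$. Suppose that there are $s\times j$ matrices $A$ and $B$ with

$$A^T\bar GB=I,\qquad A^T\bar HB=0. \tag{2.9}$$

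Choose $C$ with $s-2j$ independent columns such that $A^T\bar GC=A^T\bar HC=0$. As $\bar H$ is nonsingular, there is a $D$ with $C^T\bar HD=I$. Substitute

$$X=AX_1+DX_2,\qquad Z=BX_3C^T-CX_3^TB^T.$$

Then $Z\bar HA=0$ and $A^T\bar GZ\bar HD=X_3$. Hence, the part of (2.8) that is linear in each of $X_1$, $X_2$ and $X_3$ equals $-12\operatorname{tr}(X_1^TX_3X_2)$. This is a multiple of the matrix multiplication form with dimensions $(j,s-2j,s)$.

The corresponding part of a cube is a product of three linear forms, so this form has border rank at most $4T$. Since $s-2j\ge s/2\ge n/8$, (1.6) gives

$$4T\ge\tfrac12\,j\,(n/8)^{\omega-1}\ge j\,n^{\omega-1}/128>4T,$$

which is impossible.

Thus the largest number $i\ge0$ of columns for which (2.9) can hold is at most $r/4$. Fix such $A$ and $B$. Consider the vectors $a$ with $a^T\bar GB=a^T\bar HB=0$, and the vectors $b$ with $A^T\bar Gb=A^T\bar Hb=0$. They form two subspaces of codimension at most $2i$.

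On these subspaces, $a^T\bar Hb=0$ implies $a^T\bar Gb=0$, since otherwise (2.9) could be extended by one column. A nonzero bilinear form has no repeated factor, so the Nullstellensatz gives $a^T\bar Gb=\alpha\,a^T\bar Hb$ for a constant $\alpha$. The same holds trivially if $a^T\bar Hb$ vanishes identically. It follows that $\operatorname{rank}(\bar G-\alpha\bar H)\le4i\le r$. ∎

## 3. An inexpensive invariant step is a Krylov step

We now show that $H$ can be changed by arbitrarily large amounts in many directions without changing $d$ or meeting a singularity of $d$. These directions suffice to give $H$ a multiple eigenvalue anywhere in the complex plane. Invariance at such matrices forces a relation $\theta(H)d=\phi(H)g$ with polynomials of low degree. The absence of singularities then forces $\theta$ to be constant.

In Lemmas 3.1–3.4 we keep the assumptions of Lemma 2.3. Let $\mathcal J_0$ be the range of $U$. After shrinking $\mathcal B$, we may assume at all its points that $\bar H$ is nonsingular and that

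$$\dim\{x\in\mathcal J_0^\perp:(\alpha I-H)x\in\mathcal J_0\}\le1\quad\text{for all }\alpha\in\mathbb C. \tag{3.1}$$

Indeed, the space in (3.1) is the null space of the form $\alpha I-H$ restricted to $\mathcal J_0^\perp$. Symmetric forms of corank at least two have codimension three. As $\alpha$ is a single parameter, the matrices $H$ that violate (3.1) lie in a proper algebraic subset.

The first lemma adapts the classical fact that the fibers of a degenerate gradient map are affine.

**Lemma 3.1.** *Every ball in $\mathcal B$ contains a point $w_0=(H_0,g_0)$ for which there is a subspace $\mathcal J_1\subseteq\mathcal J_0$, of codimension at most $r$ in $\mathcal J_0$, with the following property. Call a matrix $\Delta$ admissible if*

$$\Delta=\Delta^T,\qquad \operatorname{range}(\Delta)\subseteq\mathcal J_1,\qquad \operatorname{tr}(H_0\Delta)=0.$$

*For every admissible $\Delta$, the function $d$ continues holomorphically to a neighborhood of the segment from $w_0$ to $(H_0+\Delta,g_0)$, and it is constant on the segment.*

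**Proof.** Fix a point $(H_1,g_0)$ of the given ball, and consider the points $(H_1+UYU^T,g_0)$ of the ball, with $Y$ symmetric. On this slice $\bar H$ is constant, and $\bar G=\bar G(Y,y,\lambda)$ is the gradient of $\Psi$ with respect to $Y$.

Choose $(Y_0,y_0,\lambda_0)$ to maximize $\min_\alpha\operatorname{rank}(\bar G-\alpha\bar H)$, and let $r_0\le r$ be the maximum. Let $H_0=H_1+UY_0U^T$. All values of $\bar G$ lie in the set

$$\mathcal D=\{\alpha\bar H+M:\ \alpha\in\mathbb C,\ M=M^T,\ \operatorname{rank}M\le r_0\}.$$

Since $2r_0<s$, the representation of an element of $\mathcal D$ is unique. It is also continuous, since $\alpha$ is an eigenvalue of $\bar H^{-1}(\alpha\bar H+M)$ and hence locally bounded.

Write $\bar G(Y_0,y_0,\lambda_0)=\alpha_0\bar H+M_0$, where $M_0$ has rank $r_0$, and let the columns of $E$ be a basis of the range of $M_0$. The symmetric matrices of rank $r_0$ form a manifold, whose tangent vectors at $M_0$ are the matrices $EP^T+PE^T$. These have rank less than $s$, so $\bar H$ is not among them. Therefore, $\mathcal D$ is a manifold near $\alpha_0\bar H+M_0$, and its tangent space at that point is

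$$\mathcal T_0=\mathbb C\bar H+\{EP^T+PE^T: P\in\mathbb C^{s\times r_0}\}.$$

Let $Y_1$ be a small symmetric matrix with $Y_1E=0$ and $\operatorname{tr}(\bar HY_1)=0$, so that $Y_1$ is orthogonal to $\mathcal T_0$. Let $\gamma(t)=\bar G(Y_0+tY_1,y_0,\lambda_0)$ for $0\le t\le1$. Along this segment, every partial derivative of $\bar G$ is tangent to $\mathcal D$ at $\gamma(t)$. For any symmetric $Y_2$, the symmetry of second derivatives gives

$$\operatorname{tr}(\gamma'(t)Y_2)=\operatorname{tr}\Big(Y_1\,\frac{\partial\bar G}{\partial Y}[Y_2]\Big)=O\big(\|\gamma(t)-\gamma(0)\|\,\|Y_2\|\big),$$

because the tangent space varies smoothly. By Gronwall's inequality, $\gamma$ is constant.

Consequently, $\partial\bar G/\partial y_i$ and $\partial\bar G/\partial\lambda_j$ remain in $\mathcal T_0$. By (2.2), these are the gradients of $d_i$ and $\log h_j$ with respect to $Y$. Hence, $d$ and all $h_j$ are constant on the segment.

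Let $\mathcal J_1=\{Uv:E^Tv=0\}$. The admissible matrices are exactly the matrices $UY_1U^T$ with $Y_1$ as above but of arbitrary size. Fix one of them. We have shown that $d$ and the $h_j$ are constant on an initial part of its segment.

Suppose that the elements of $\mathcal R_{j-1}$ continue along the whole segment, which is true for $j=1$. Then $h_j^2$ continues, and by the identity theorem it is a nonzero constant on the whole segment. Thus $h_j$ and $1/h_j$ continue as well. By induction $d$ continues, and the identity theorem shows that it remains constant. ∎

The next lemma is a pole placement argument.

**Lemma 3.2.** *With $w_0$ and $\mathcal J_1$ as in Lemma 3.1, let $\mathcal J\subseteq\mathcal J_1$ have codimension at most $3r+2$ in $\mathcal J_0$. For $\alpha\in\mathbb C$, let*

$$\mathcal E_\alpha=\{x:(\alpha I-H_0)x\in\mathcal J\}.$$

*Then the image of $\mathcal E_\alpha$ in $\mathbb C^n/\mathcal J^\perp$ has dimension at least four. If $x_1,x_2\in\mathcal E_\alpha$ are independent modulo $\mathcal J^\perp$, there is an admissible $\Delta$ with range in $\mathcal J$ such that*

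$$(H_0+\Delta)x_i=\alpha x_i,\qquad i=1,2.$$

**Proof.** Let $c$ be the codimension of $\mathcal J$ in $\mathcal J_0$. Then $\dim\mathcal E_\alpha\ge s-c$, and (3.1) gives $\dim(\mathcal E_\alpha\cap\mathcal J^\perp)\le c+1$. By (2.7), $s-2c-1\ge4$, which proves the first claim.

Let the columns of $W$ be a basis of $\mathcal J$. Put $a_i=W^Tx_i$, and write $(\alpha I-H_0)x_i=Wb_i$. The vectors $a_1$ and $a_2$ are independent, and

$$a_1^Tb_2=x_1^T(\alpha I-H_0)x_2=a_2^Tb_1.$$

Hence, there is a symmetric $Y$ with $Ya_i=b_i$ for $i=1,2$. The matrix $\Delta=WYW^T$ satisfies the eigenvalue equations.

The matrix $W^TH_0W$ has rank at least $s-2c\ge5$. Its quadratic form therefore cannot vanish on a subspace of codimension two, so there is a $v$ orthogonal to $a_1$ and $a_2$ with $v^TW^TH_0Wv\ne0$. Adding a suitable multiple of $vv^T$ to $Y$ gives $\operatorname{tr}(H_0\Delta)=0$ and preserves the eigenvalue equations. ∎

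We apply these lemmas twice to the matrix

$$\Phi=[\,g,Hg,\dots,H^rg,\ d,Hd,\dots,H^rd\,].$$

**Lemma 3.3.** *The columns of $\Phi$ are linearly dependent over $\mathbb A$.*

**Proof.** Assume the contrary, and take $w\in\mathcal B$ at which $\Phi$ has full column rank. We first show that $U^T\Phi$ also has full column rank somewhere.

The real and imaginary parts of the columns of $\Phi(w)$ span a space of dimension at most $4r+4\le s$. A real rotation $Q$ maps this space into the span of the first $s$ coordinate vectors, on whose complex span $U^T$ is injective. Thus $U^TQ\Phi(w)$ has full column rank. As the rotation group is connected and minors are analytic, the same holds for some rotations arbitrarily close to $I$. For these, (2.1) gives $Q\Phi(w)=\Phi(Q\cdot w)$.

Hence, $U^T\Phi$ has full column rank on some ball in $\mathcal B$. Apply Lemma 3.1 in this ball, and let $d_0=d(w_0)$ and $\mathcal J=\mathcal J_1$. We claim that

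$$\mathcal E_\alpha\cap g_0^\perp\subseteq d_0^\perp\quad\text{for all }\alpha. \tag{3.2}$$

Let $x_1\in\mathcal E_\alpha\cap g_0^\perp$ lie outside $\mathcal J^\perp$. By Lemma 3.2, there are an independent vector $x_2\in\mathcal E_\alpha\cap g_0^\perp$ and an admissible $\Delta$ such that both are eigenvectors of $H_0+\Delta$ with eigenvalue $\alpha$.

The matrix $\Omega=x_1x_2^T-x_2x_1^T$ commutes with $H_0+\Delta$ and annihilates $g_0$. Thus the vector field $\Omega\cdot w$ vanishes at $(H_0+\Delta,g_0)$. The identity (2.1) persists under continuation, so Lemma 3.1 gives $\Omega d_0=0$. Hence $x_1^Td_0=0$. Such vectors $x_1$ span $\mathcal E_\alpha\cap g_0^\perp$, which proves (3.2).

Let the columns of $W$ be a basis of $\mathcal J$. Taking $\alpha=1/t$ in (3.2) shows that

$$W^T(I-tH_0)^{-1}g_0\qquad\text{and}\qquad W^T(I-tH_0)^{-1}d_0$$

are dependent for all small $t\neq0$. They are therefore dependent over $\mathbb C(t)$. We may take the coefficients of the dependence to be polynomials $\sum a_it^i$ and $\sum b_it^i$ with $(a_0,b_0)\ne(0,0)$. Comparing powers of $t$ gives

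$$v_j=\sum_{i=0}^jH_0^{j-i}(a_ig_0+b_id_0)\in\mathcal J^\perp,\qquad j=0,\dots,r.$$

Since $U^T\Phi(w_0)$ has full column rank, the $r+1$ vectors $U^Tv_j$ are independent. But $U^T\mathcal J^\perp$ has dimension $s-\dim\mathcal J\le r$, a contradiction. ∎

The conclusion of Lemma 3.3 also holds for the Newton step $-H^{-1}g$. The next lemma excludes all such denominators.

**Lemma 3.4.** *The grade of $d$ is at most $r+1$.*

**Proof.** By Lemma 3.3, there is a relation

$$\theta(H)d=\phi(H)g, \tag{3.3}$$

where $\theta$ and $\phi$ are polynomials with coefficients in $\mathbb A$, $\theta$ is monic of degree $e\le r$, and $\deg\phi\le r$. Take $e$ minimal, and assume that $e\ge1$. Then

$$\Phi_e=[\,g,\dots,H^rg,\ d,\dots,H^{e-1}d\,]$$

has full column rank on some ball in $\mathcal B$. Apply Lemma 3.1 in this ball, and let $d_0=d(w_0)$. Let $\mathcal J$ consist of the vectors of $\mathcal J_1$ that are orthogonal to all columns of $\Phi(w_0)$. Its codimension in $\mathcal J_0$ is at most $3r+2$.

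If $\Delta$ is admissible with range in $\mathcal J$, then $\Delta\Phi(w_0)=0$. Since $d$ is constant on the corresponding segment, so is $\Phi$. By Cramer's rule applied to $\Phi_e$, the coefficients of $\theta$ and $\phi$ are holomorphic near the segment and constant on it, and (3.3) holds near the segment.

Let $\alpha$ be a root of $\theta$ at $w_0$. By Lemma 3.2, $\mathcal E_\alpha$ contains two vectors that are orthogonal to $g_0$ and $d_0$ and independent modulo $\mathcal J^\perp$. We may therefore choose $\Delta$ and $x\ne0$ so that $H_*=H_0+\Delta$ satisfies

$$H_*x=\alpha x,\qquad x^Tg_0=x^Td_0=0.$$

Differentiate (3.3) at $(H_*,g_0)$ with respect to $H$, in an arbitrary symmetric direction $\Delta'$, and multiply by $x^T$. The terms that contain derivatives of the coefficients vanish, as $x^TH_*^ig_0=x^TH_*^id_0=0$. The term that contains the derivative of $d$ vanishes, as $x^T\theta(H_*)=\theta(\alpha)x^T=0$. What remains is

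$$x^T\Delta'\big(\tilde\theta(H_*)d_0-\tilde\phi(H_*)g_0\big)=0,$$

where

$$\tilde\theta(\xi)=\frac{\theta(\xi)-\theta(\alpha)}{\xi-\alpha},\qquad \tilde\phi(\xi)=\frac{\phi(\xi)-\phi(\alpha)}{\xi-\alpha}.$$

Since $\Delta'x$ can be any vector, $\tilde\theta(H_*)d_0=\tilde\phi(H_*)g_0$. Here $\tilde\theta$ is monic of degree $e-1$. This contradicts the full rank of $\Phi_e$ at $(H_*,g_0)$. Hence $e=0$. ∎

Combining the lemmas gives the main result.

**Theorem 3.1.** *Let an algorithm of cost $T$ satisfy Assumption 1.1, and let $m(T)$ be given by (1.5). Then*

$$d(H,g)\in\mathcal K_{m(T)}(H,g)$$

*for almost every $(H,g)\in\mathcal U$.*

**Proof.** Consider a neighborhood given by Lemma 2.1. If (2.7) holds, Lemmas 2.2 and 3.4 show that $d$ has grade at most $r+1$. Otherwise, the grade is at most $n\le3s+2\le18r+26$. In both cases it is at most $m(T)$.

The minors that express this bound vanish identically on the neighborhood. The conclusion follows wherever $g,\dots,H^{n-1}g$ are independent, and this excludes only a set of measure zero. ∎

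The Newton step has grade $n$ and can be computed with $n^{\omega+o(1)}$ operations. Hence, the exponent $\omega-1$ in (1.5) cannot be increased.

To turn Theorem 3.1 into bounds on accuracy, define, for a nonsingular matrix $M$,

$$\mu_j(M,v)=\min\{\|\pi(M)v\|:\ \pi\text{ a polynomial},\ \deg\pi\le j,\ \pi(0)=1\}. \tag{3.4}$$

This is the distance from $v$ to the span of $Mv,\dots,M^jv$. If these vectors are dependent, division of the dependence by its lowest power of $M$ shows that $\mu_j(M,v)=0$. Therefore, $\mu_j$ is continuous wherever it is positive.

**Corollary 3.1.** *Let $0<\delta<1$ and $0<\eta<1$. Let an algorithm of cost $T$ satisfy Assumption 1.1 and (1.3) on $\mathcal U=\{(H,g):\|H-I\|<\delta,\ g\ne0\}$. Then*

$$T\ge\frac{n^{\omega-1}}{C_0}\left(\min\left\{n,\ \frac{\operatorname{arccosh}(1/\eta)}{\operatorname{arccosh}(1/\delta)}\right\}-26\right). \tag{3.5}$$

**Proof.** Let $m=m(T)$. We may assume that $m<n$. We use the classical example that attains the Chebyshev bound, see Greenbaum [12].

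Let $0<\delta'<\delta$, and let $\xi_0,\dots,\xi_m$ be the extremal points of the Chebyshev polynomial of degree $m$ on $[1-\delta',1+\delta']$. Let $l_i$ be the corresponding Lagrange polynomials. The numbers $l_i(0)$ alternate in sign, so interpolation of the Chebyshev polynomial gives

$$\Lambda=\sum_{i=0}^m|l_i(0)|=\cosh\big(m\operatorname{arccosh}(1/\delta')\big).$$

Let $H=\operatorname{diag}(\xi_0,\dots,\xi_m,1,\dots,1)$. Let $g$ have $g_i^2=|l_i(0)|/\Lambda$ in the first $m+1$ positions and zeros elsewhere, so that $\|g\|=1$. Every $\pi$ of degree at most $m$ with $\pi(0)=1$ satisfies

$$1=\sum_il_i(0)\pi(\xi_i)\le\Lambda\sum_ig_i^2|\pi(\xi_i)|\le\Lambda\|\pi(H)g\|.$$

Thus $\mu_m(H,g)\ge1/\Lambda$.

By Theorem 3.1 and (1.3), $\mu_m\le\eta\|g\|$ almost everywhere in $\mathcal U$. Continuity gives $\eta\ge1/\Lambda$, and letting $\delta'\to\delta$ proves (3.5). ∎

Two cases are of particular interest.

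First, let $\delta=(n^2-1)/(n^2+1)$, so that the condition number is less than $n^2$. Then $\operatorname{arccosh}(1/\delta)\le2/(n-1)$, and already $\eta=1/2$ requires $T=\Omega(n^\omega)$ of an invariant algorithm.

Second, let $\delta\le1/2$. The step (1.4) has the forcing term $\eta=\delta^{2^k}$. By (3.5), every invariant algorithm with this forcing term has

$$T\ge\frac{n^{\omega-1}}{C_0}\big(\min\{n,2^{k-1}\}-26\big).$$

After about $\log_2n$ iterations, each such step therefore costs $\Omega(n^\omega)$ operations, however close the old Jacobian is to the current one.

## 4. A test problem for methods that reuse a factorization

Corollary 3.1 concerns a single step on its worst input. Along an actual run the Jacobians converge, and the worst input need not recur. We therefore construct one nonlinear problem on which the bound accumulates.

**Definition 4.1. (Reuse method)** A *reuse method* has a countable collection of algorithms that satisfy Assumption 1.1 on $\{(H,g):\|H-I\|<1/2,\ g\ne0\}$. At iteration $k$ it evaluates $F(z_k)$ and $F'(z_k)$, and then does one of the following.

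(i) It factorizes $F'(z_k)=LL^T$, stores $L$, and selects any point $z_{k+1}$. The charge is $n^\omega$.

(ii) It keeps $L$, selects an algorithm of some cost $T_k$ from its collection, and computes $z_{k+1}$ by (1.2). The charge is $T_k+n^2$.

Iteration $0$ is of type (i). All selections are deterministic and may depend on everything observed so far. The total charge for iterations $0,\dots,k-1$ is denoted by $W_k$.

The charges $n^\omega$ and $n^2$ correspond to $w_F$ and $w_S$. Evaluations and selections are free.

**Theorem 4.1.** *Let $n\ge2$, and let $\epsilon_0>0$ be sufficiently small, depending on $n$ only. For every reuse method there are a function $f\in C^3(\mathbb R^n)$ and a point $z_0$ such that $F=\nabla f$ has the following properties.*

*(a) $\|F(z_0)\|=\epsilon_0$, $\|F'(z)-I\|\le1/100$ for all $z$, and $F'$ is Lipschitz continuous with constant one.*

*(b) For all $k\ge1$ and $p\ge0$, if each of the first $k$ iterations at least halves $\|F\|$, and $\|F(z_k)\|\le\epsilon_0^{2^p}$, then*

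$$W_k\ge\frac{p\,n^\omega}{C_0\log_2(3n^2)}. \tag{4.1}$$

**Proof.** We first choose the values $F_k$ and the symmetric Jacobians $J_k$ that are reported to the method, and afterwards construct $f$.

*The reported data.* Let $\|z_0\|=\epsilon_0$, $F_0=z_0$ and $J_0=I$, and write $\epsilon_k=\|F_k\|$. When the method has selected $z_{k+1}$, let

$$\hat F_k=F_k+J_k(z_{k+1}-z_k).$$

If $\|\hat F_k\|>0.55\,\epsilon_k$, the construction stops. Otherwise, we report

$$F_{k+1}=\hat F_k+u_k,\qquad J_{k+1}=J_k+E_k,\qquad \|u_k\|<\epsilon_k^3,\quad\|E_k\|<\epsilon_k^3, \tag{4.2}$$

with $u_k$ and symmetric $E_k$ chosen below. For small $\epsilon_0$, this gives $\epsilon_{k+1}\le0.6\,\epsilon_k$ and $\|J_k-I\|\le2\epsilon_0^3$.

For $k\ge1$, let $B_k=LL^T$ be the matrix stored when iteration $k$ begins. It is known before $(J_k,F_k)$ is chosen. We maintain integers $0\le j_k<n$ and numbers $\sigma_k>0$, starting with $j_0=0$ and $\sigma_0=\epsilon_0$, such that

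$$\mu_{j_k}(J_kB_k^{-1},F_k)>\sigma_k,\qquad k\ge1. \tag{4.3}$$

In particular, $\epsilon_k\ge\sigma_k$ for all $k$.

The inequalities in (4.2) and (4.3) are open conditions. Whenever they can be met, we may therefore also avoid the countably many null sets on which the conclusion of Theorem 3.1 fails for some algorithm of the collection, applied through (1.2). We always do so.

Let $m_k=n$ for an iteration of type (i), and $m_k=m(T_k)$ for one of type (ii). There are two cases.

If $m_k\le j_k$, the iteration is of type (ii), and $B_{k+1}=B_k$. Theorem 3.1 and (1.2) give

$$\hat F_k=\pi(J_kB_k^{-1})F_k,\qquad \pi(0)=1,\quad \deg\pi\le m_k.$$

Let $j_{k+1}=j_k-m_k$ and $\sigma_{k+1}=\sigma_k$. By (3.4), condition (4.3) then holds at $k+1$ for $u_k=0$ and $E_k=0$, and hence for all sufficiently small perturbations.

If $m_k>j_k$, we call the iteration a *restart*, and let

$$j_{k+1}=n-1,\qquad \sigma_{k+1}=\sigma_k^{3n^2}.$$

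To meet (4.3), write $B=B_{k+1}$ and consider

$$P_B(J,v)=\det[\,v,\ JB^{-1}v,\ \dots,\ (JB^{-1})^{n-1}v\,].$$

This polynomial is homogeneous of degree $\nu=n(n+1)/2$ in $(J,v)$. Fix $E=\operatorname{diag}(1,\dots,n)/n$ and $u=(1,\dots,1)^T/\sqrt n$. Then $P_I(E,u)\ne0$, so $|P_B(E,u)|$ is bounded away from zero for small $\epsilon_0$.

The polynomial $t\mapsto P_B(J_k+tE,\hat F_k+tu)$ has degree $\nu$ and leading coefficient $P_B(E,u)$. By Chebyshev's bound for monic polynomials, its modulus is at least $|P_B(E,u)|(\epsilon_k^3/4)^\nu$ at some $t$ with $|t|\le\epsilon_k^3/2$.

The matrix in the determinant has bounded norm. Its least singular value at this $t$ is therefore at least $c_n\epsilon_k^{3\nu}$, where $c_n>0$ depends only on $n$. This singular value is a lower bound for $\mu_{n-1}$, because a polynomial with $\pi(0)=1$ has a coefficient vector of norm at least one. Since $3\nu+1\le3n^2$, we obtain (4.3) whenever $\epsilon_0<c_n$.

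*The charge.* The first restart is iteration $0$, for which $m_0=n$. The numbers $m_i$ after one restart, up to and including the next, also sum to at least $n$. Moreover, each $m_i$ is at most $C_0/n^{\omega-1}$ times the charge for iteration $i$. Hence, the number $N_k$ of restarts among the first $k$ iterations satisfies

$$N_k\le C_0W_k/n^\omega,\qquad\text{while}\qquad \epsilon_k\ge\sigma_k=\epsilon_0^{(3n^2)^{N_k}}.$$

Thus $\epsilon_k\le\epsilon_0^{2^p}$ implies (4.1).

*The function.* Define quadratic functions by $f_0(z)=\frac12\|z\|^2$ and

$$f_{k+1}(z)=f_k(z)+u_k^T(z-z_{k+1})+\tfrac12(z-z_{k+1})^TE_k(z-z_{k+1}).$$

Then $\nabla f_k(z)=F_k+J_k(z-z_k)$. Let $\beta$ be a fixed smooth function that equals one on $[0,0.7]$ and zero on $[0.9,\infty)$. Put

$$f=f_0+\sum_k\psi_k,\qquad \psi_k(z)=\beta\big(\|\nabla f_k(z)\|/\epsilon_k\big)\big(f_{k+1}(z)-f_k(z)\big),$$

where the sum is over those $k$ for which (4.2) was carried out.

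The ellipsoid $\mathcal N_k=\{z:\|\nabla f_k(z)\|\le\epsilon_k\}$ has diameter at most $3\epsilon_k$. It contains $z_k$, $z_{k+1}$ and the support of $\psi_k$. By (4.2), the derivatives of $\psi_k$ of order $i\le3$ are $O(\epsilon_k^{4-i})$, with constants that depend only on $n$. As $\epsilon_k$ decreases geometrically, the series converges in $C^3$, and its second and third derivatives are $O(\epsilon_0)$. This gives the bounds on $F'$ in (a).

On $\mathcal N_{k+1}$ we have $\|\nabla f_k\|\le0.6\,\epsilon_k+2\epsilon_k^3<0.7\,\epsilon_k$. Thus the ellipsoids are nested, and the cutoff in $\psi_i$ equals one near $\mathcal N_k$ for $i<k$. For $i\ge k$, the support of $\psi_i$ lies in the set where $\|\nabla f_k\|\le0.9\,\epsilon_k$. Consequently, $f=f_k$ near $z_k$, and the reported data are the true values of $F$ and $F'$.

Finally, suppose that the construction stops at iteration $k$. Then $f=f_k$ on $\mathcal N_k$, so $F$ vanishes at the minimizer $\zeta$ of $f_k$. Therefore,

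$$\|F(z_{k+1})\|\ge0.99\,\|z_{k+1}-\zeta\|\ge\frac{0.99}{1.01}\,\|\hat F_k\|>\frac{\epsilon_k}{2}.$$

The construction thus continues for as long as the method halves the residual, which proves (b). ∎

The cycles (1.4) form a reuse method, and they halve the residual at each iteration close to the solution. If $\omega>2$, cycles of length about $(\omega-2)\log_2n$ are charged $O(n^\omega/\log n)$ per doubling of the number of correct digits. In that case (4.1) is sharp up to a constant factor. If $\omega=2$, Newton's method itself is within a factor $O(\log n)$ of (4.1).

## 5. Summary and discussion

We have shown that an orthogonally invariant step computed with $T$ operations lies, for almost every input, in a Krylov space of dimension $O(1+T/n^{\omega-1})$. The algorithm may use the matrix entries in any way that Definition 1.1 allows. For invariant algorithms, this gives lower bounds on arithmetic at moderate accuracy and bounded condition number. For the reuse methods of Definition 4.1 that halve the residual at each iteration, it shows that reuse saves at most a factor of order $\log n$ in the worst case.

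The results concern dense matrices and deterministic algorithms in exact arithmetic. They do not address bit complexity, or structured families such as the Newton equations of an interior method with a fixed constraint matrix. Theorem 4.1 also relies on the step being formed from one stored factorization. Two stored matrices can single out a basis, and invariance then ceases to restrict the step.

Two questions remain open. The first is whether Corollary 3.1 holds without invariance. Theorem 3.1 does not, as a Gauss–Seidel sweep shows. The second is the cost of a step of grade $m$ when $m$ is large but much smaller than $n$. Here our lower bound is of order $mn^{\omega-1}$, whereas matrix-vector products use order $mn^2$ operations.
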